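# Parallel Tip Decomposition in $O(m^{1.455})$ Expected Work

Claude

*Autonomous unpublished manuscript*

## Abstract

Tip and wing decompositions find dense regions of a bipartite graph by repeatedly peeling the vertices or edges that lie in the fewest butterflies. For a graph with $m$ edges and arboricity $\alpha$, Shi and Shun count butterflies in $O(\alpha m)=O(m^{3/2})$ expected work, but their peeling bounds are quadratic in the worst case.

We compute the exact tip decomposition in $O(m^{(4\omega-1)/(2\omega+1)+\varepsilon})$ expected work for every fixed $\varepsilon>0$, where $\omega$ is the matrix multiplication exponent. Since $\omega\le 9/4$, this gives $O(m^{1.455})$, which is polynomially below even the worst case of the $O(\alpha m)$ counting bound. Without fast matrix multiplication, we compute both decompositions in $O(\alpha m\log^3 m)$ expected work. The algorithms are randomized, always return the correct answer, and have $O(\rho\log^2 m)$ span with high probability, where $\rho$ is the number of peeling rounds.

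## 1 Introduction

Small subgraphs are a standard measure of cohesion in networks. In a bipartite network, such as one linking authors to papers, the usual choice is the **butterfly**, a copy of $K_{2,2}$. Repeatedly removing the vertices of one side that lie in the fewest butterflies gives the **tip decomposition**. Doing the same with edges gives the **wing decomposition** [14, 19].

Shi and Shun [15] gave parallel algorithms for counting and peeling butterflies. Their counting algorithm takes $O(\alpha m)$ expected work. For vertex peeling they pay either $\sum_{v\in V}\deg(v)^2$ plus bucketing costs, or $O(\alpha m+b)$ including preprocessing, where $b$ is the number of butterflies. They also obtain the latter bound for edge peeling. These bounds can be quadratic even when counting takes linear work, as on the disjoint union of $K_{2,r}$ and $K_{r,2}$.

Lin, Ruan, Gan, and Li [10] later computed the wing decomposition sequentially in $\tilde O(\alpha m)$ time. We know of no published subquadratic worst-case bound for tip decomposition. Even an $\tilde O(\alpha m)$ bound would leave the worst-case exponent at $3/2$, whereas square matrix multiplication lowers the exponent of counting to $(4\omega-1)/(2\omega+1)$ [16, 18]. The obstacle is that peeling is adaptive: each deletion depends on the counts left by earlier ones, while a matrix product needs its input in advance.

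Our main result is that tip decomposition nevertheless attains this exponent. The table compares our bounds with earlier ones. Here $\rho_v$ and $\rho_e$ are the numbers of vertex and edge peeling rounds. For the parallel algorithms, work is in expectation and span holds with high probability (w.h.p.).

| Problem | Source | Work | Span |
|---|---|---|---|
| Tip | [15] | $O(\rho_v\log m+\sum_{v\in V}\deg(v)^2)$ | $O(\rho_v\log^2m)$ |
| Tip | [15] | $O(\alpha m+b)$ | $O(\rho_v\log m)$ |
| Tip | Theorem 4.2 | $O(\alpha m\log^3m)$ | $O(\rho_v\log^2m)$ |
| Tip | **Theorem 4.4** | $O(m^{(4\omega-1)/(2\omega+1)+\varepsilon})$ | $O(\rho_v\log^2m)$ |
| Wing | [15] | $O(\alpha m+b)$ | $O(\rho_e\log m)$ |
| Wing | [10] | $\tilde O(\alpha m)$ | sequential |
| Wing | Theorem 4.2 | $O(\alpha m\log^3m)$ | $O(\rho_e\log^2m)$ |

Our algorithms let counts become stale. They sample the destroyed butterflies, at rates that depend on how close each vertex or edge is to being peeled, and use the samples to decide what to recount. Each vertex or edge is recounted only $O(\log^2m)$ times in expectation. We then support both recounting and sampling by applying matrix multiplication to blocks of past updates. Section 6 credits the earlier ideas behind these steps.

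The paper makes three contributions.

1. A reduction from exact peeling to a data structure that counts butterflies and gives indexed access to destroyed ones.
2. Parallel tip and wing decomposition within a polylogarithmic factor of the $O(\alpha m)$ counting bound. For wing decomposition, the gain over [10] is parallelism, not sequential time.
3. A data structure based on matrix multiplication that brings tip decomposition to $O(m^{1.455})$ expected work on all bipartite graphs.

## 2 Preliminaries

**Graph notation.** Let $G=(U,V,E)$ be a simple bipartite graph with $m\ge2$ edges and no isolated vertices. We write $N(x)$ for the neighborhood of $x$. A **wedge** is a path with two edges; it has two endpoints and a center. A butterfly is determined by two of its disjoint edges, so there are fewer than $m^2$ butterflies. Chiba and Nishizeki [5] proved that $\sum_{uv\in E}\min(\deg u,\deg v)\le2\alpha m$ and that $\alpha=O(\sqrt m)$. Logarithms are base 2, and $\tilde O$ hides powers of $\log m$.

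**Peeling.** The set of **items** is $X=U$ for vertex peeling, where $U$ may be either side, and $X=E$ for edge peeling. A butterfly thus has two or four items. For $y\in S\subseteq X$, let $b_S(y)$ count the butterflies that contain $y$ and have all their items in $S$.

The **tip number** or **wing number** of $y$ is the maximum of $\min_{x\in T}b_T(x)$ over sets $T\subseteq X$ containing $y$. The usual definition also requires $T$ to be connected through butterflies. This gives the same number, since we can pass to the component of $y$. As in [15], computing the decomposition means computing all these numbers.

Starting from $S_1=X$ and $k_0=0$, define
$$k_i=\max\Big\{k_{i-1},\min_{y\in S_i}b_{S_i}(y)\Big\},\qquad A_i=\{y\in S_i:b_{S_i}(y)\le k_i\},\qquad S_{i+1}=S_i\setminus A_i. \tag{1}$$
These are the rounds of bucket-based peeling, and $\rho\le m$ is their number.

Every $y\in A_i$ has number $k_i$. The set $S_r$, for the first $r\ge 1$ with $k_r=k_i$, gives the lower bound. Conversely, for any $T\ni y$, an item $x$ that is peeled first from $T$, in some round $r\le i$, has $b_T(x)\le b_{S_r}(x)\le k_i$.

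**Model of computation.** We use the work-span model of [15], which has arbitrary forking, concurrent reads and writes, and atomic adds. Words have $O(\log m)$ bits. "W.h.p." means with probability at least $1-m^{-a}$ for any prescribed constant $a$.

**Parallel primitives.** All our arrays have length $m^{O(1)}$. Prefix sums, sorting [6], and batches of binary searches take $O(\log m)$ work per element and $O(\log m)$ span. Sparse tables are stored as sorted arrays.

A **subset tree** represents a subset of a fixed array by a balanced binary tree whose nodes count the members below them. It reports its size, inserts or removes a batch of elements, and retrieves members by rank, within the same bounds.

**Matrix multiplication.** Let $\omega$ be the exponent over $\mathbb Q$. For every $\gamma>\omega$, some fixed rational bilinear identity multiplies $a\times a$ matrices, for some constant $a$, with fewer than $a^\gamma$ multiplications [3, Ch. 15]. After clearing denominators, recursion multiplies $r\times r$ integer matrices in $O(r^\gamma)$ operations and $O(1+\log r)$ span. For $r=m^{O(1)}$ and polynomially bounded entries, all intermediate values have $O(\log m)$ bits. The bound $\omega\le9/4$ is due to OpenAI [12], and Pass [13] proves it with a rational identity. We use it only to evaluate our exponent.

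## 3 Peeling Framework

We first specify the data structure that the framework needs, and then show how to peel with it. Sections 4 and 5 supply the implementations.

### 3.1 Oracles

Let $J=\lfloor2\log m\rfloor$, so that every count is below $2^{J+1}$. An **oracle** is a deterministic data structure that maintains a set $S$, initially $X$, and disjoint **watch sets** $R_0,\dots,R_J\subseteq S$, initially empty. Each item has a cost $c(y)\ge\log m$. We write $c(Q)=\sum_{y\in Q}c(y)$ and call $C=c(X)$ the **total cost**. There are five operations.

- $\mathrm{Count}(Q)$ returns $b_S(y)$ for all $y\in Q\subseteq S$, in $O(c(Q))$ work.
- $\mathrm{Update}(j,Q)$ adds $Q$ to $R_j$ or removes it from $R_j$, in $O(c(Q))$ work.
- $\mathrm{Delete}(A)$ removes from $S$ a set $A$ that meets no watch set, in $O(c(A))$ work. The **loss** of a surviving item $y$ is the resulting decrease $z(y)$ in $b_S(y)$.
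- $\mathrm{Open}(j)$ sets up an implicit list consisting of exactly $z(y)$ copies of each $y\in R_j$, in any order, and returns its length. Losses refer to the most recent $\mathrm{Delete}(A)$, and the work is $O(c(A))$.
- $\mathrm{Read}$ returns the entries at given positions of this list, provided that neither $S$ nor $R_j$ has changed since it was opened. Each returned entry $y$ takes $O(c(y))$ work.

Initialization takes $O(C)$ work. Work bounds may be amortized over any polynomially long sequence of operations. Initialization and each operation take $O(\log m)$ span, and operations on different watch sets may run concurrently.

We define an oracle for a subfamily of the butterflies in the same way. If the butterflies are partitioned into a constant number of families, their oracles combine into one: add the counts, concatenate the lists, and add the costs.

### 3.2 Peeling with an oracle

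To **sample a list with stride $q$**, cut it into blocks of $q$ positions, padding the last block. Choose a uniformly random position from each block independently, and read the chosen positions that are not padding. Each entry read is a **hit**. There is at most one more block than there are hits.

An item that occurs $z$ times receives $z/q$ hits in expectation. If $z_\ell$ of its copies lie in block $\ell$, it is missed with probability
$$\prod_\ell(1-z_\ell/q)\le e^{-z/q}. \tag{2}$$

Let $\lambda=\lceil4\kappa\ln m\rceil$ for a large constant $\kappa$. Let $q_j$ be the largest power of two that is at most $\max(1,2^j/\lambda)$. Then $2^j/q_j<2\lambda$.

Algorithm 1 keeps a threshold $k$, and we call $b_S(y)-k$ the **slack** of $y$. Between rounds, $S$ is partitioned into the watch sets and a set $F$ of items awaiting a recount. To **file** an item is to move it from $F$ to a watch set. To **release** it is to move it back.

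```
Algorithm 1: Peeling with an oracle
 1  S ← X;  F ← X;  k ← 0
 2  while S ≠ ∅
 3      Count(F);  δ ← min({b_S(y) − k : y ∈ F} ∪ {2^(j+1) : R_j ≠ ∅})
 4      release all of R_j, for each j with 2^(j−1) < δ
 5      Count(F);  k' ← max(k, min{b_S(y) : y ∈ F})
 6      release all of R_j, for each j with ⌊k'/2^(j−3)⌋ ≠ ⌊k/2^(j−3)⌋
 7      Count(F);  k ← k';  A ← {y ∈ F : b_S(y) ≤ k};  record (A, k)
 8      file each y ∈ F \ A in R_j, where j = ⌊log(b_S(y) − k)⌋;  F ← ∅
 9      Delete(A)
10      parfor j = 0, ..., J
11          for q = 2^(J+1), 2^J, ..., q_j
12              Open(j);  sample with stride q;  release each item hit
```

The decreasing strides on Line 11 matter because one round can destroy far more butterflies of an item than its slack. Such an item is likely to be released at a large stride, before it attracts many hits.

### 3.3 Analysis

Level $j$ is **crossed** in a round if the condition on Line 6 holds. A round **fails** if, at its end, some item in some $R_j$ has lost at least $2^{j-2}$ butterflies since it was last filed.

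**Lemma 3.1.** *If no round before round $i$ fails, then round $i$ records the pair $(A_i,k_i)$ of (1). Every level released on Line 4 of that round is crossed.*

*Proof.* By induction, the round starts with $S=S_i$ and $k=k_{i-1}$. An item $y\in R_j$ had slack in $[2^j,2^{j+1})$ when it was last filed. Since then it has lost fewer than $2^{j-2}$ butterflies. Level $j$ has not been crossed in that time, so $k$ has grown by less than $2^{j-3}$. Hence
$$2^{j-1}<b_S(y)-k<2^{j+1}. \tag{3}$$

If $\delta\le0$, some item of $F$ has count at most $k$. Line 4 releases nothing, and $k'=k=k_i$.

If $\delta>0$, let $\sigma$ be the minimum slack in $S$. The definition of $\delta$ and (3) give $\delta/4\le\sigma\le\delta$. Items still filed after Line 4 have slack greater than $\delta$, so Line 5 finds $k'=k+\sigma=k_i$. A level released on Line 4 satisfies $2^{j-3}<\delta/4\le k'-k$, so it is crossed.

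In both cases, the items still filed after Line 6 lie at uncrossed levels. They satisfy (3) with $k'$ in place of $k$, so none belongs to $A_i$. Thus $A=A_i$. ∎

For the next two lemmas, stop the execution at the end of its first failing round, if there is one. By Lemma 3.1, this **stopped execution** follows (1). For $y\in S_{r+1}$, put
$$\sigma_r(y)=b_{S_r}(y)-k_r>0,\qquad z_r(y)=b_{S_r}(y)-b_{S_{r+1}}(y).$$
These quantities do not depend on the random choices.

**Lemma 3.2.** *The probability that some round fails is at most $m^{2-\kappa}$.*

*Proof.* Fix $i$ and $y\in S_{i+1}$. If $y$ is filed in round $i$, its level is $j=\lfloor\log\sigma_i(y)\rfloor$. Let $i'\ge i$ be the first round that $y$ survives with $z_i(y)+\dots+z_{i'}(y)\ge2^{j-2}$. If there is no such round, this filing cannot cause a failure.

Otherwise, it causes the first failure only if $y$ stays in $R_j$ and is missed at stride $q_j$ in each of the rounds $i,\dots,i'$. This is impossible when $q_j=1$. When $q_j>1$, apply (2) to each of these samples, conditioned on the preceding execution. The probability is at most
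$$\exp(-2^{j-2}/q_j)\le e^{-\lambda/4}\le m^{-\kappa}.$$
There are at most $m^2$ pairs $(i,y)$. ∎

**Lemma 3.3.** *In the stopped execution, each item is hit or released $O(\log^2m)$ times in expectation.*

*Proof.* Fix $y$ and $j$. The rounds $r$ with $y\in S_{r+1}$ and $\sigma_r(y)<2^{j+1}$ form an interval. It includes every round in which $y\in R_j$ after Line 8. Assume that it is nonempty, and write it as $[r_0,r_1]$. Since $\sigma_r(y)-\sigma_{r+1}(y)=z_r(y)+k_{r+1}-k_r$ for $r_0\le r<r_1$,
$$\sum_{r_0\le r<r_1}z_r(y)+(k_{r_1}-k_{r_0})<2^{j+1}. \tag{4}$$

Lines 4 and 6 release $y$ from $R_j$ in round $r+1$ only if $r\in[r_0,r_1]$ and level $j$ is crossed in round $r+1$. By (4), this happens at most 16 times with $r<r_1$, and hence at most 17 times in all.

Now consider Lines 11–12 in a round where $y\in R_j$ has loss $z<2^{J+1}$. To be present at a stride $q<2^{J+1}$, the item must have been missed at stride $2q$. By (2), its expected number of hits at stride $q$ is at most $(z/q)e^{-z/(2q)}$. Twice this expression also bounds the first stride, where $z/q<1$. Summing over powers of two, the expected number of hits in the round is at most
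$$\sum_{q\ge q_j}\frac{2z}{q}\,e^{-z/(2q)}=O\big(\min(1,z/q_j)\big).$$

Use the bound $O(1)$ in round $r_1$ and the bound $O(z/q_j)$ in earlier rounds. By (4), the total is $O(1+2^{j+1}/q_j)=O(\log m)$. Each release on Line 12 requires a hit, so summing over $j$ proves the lemma. ∎

Each hit on $y$ and each visit of $y$ to $F$ takes $O(c(y))$ work, including sorting the hits to remove duplicates. We keep each watch set in a subset tree so that it can be listed within this bound. Round $i$ also makes $O(\log^2m)$ calls to Open, each taking $O(c(A_i))$ work. The sets $A_i$ partition $X$, so the stopped execution takes $O(C\log^2m)$ expected work. Each round has $O(\log m)$ consecutive stages, and hence $O(\log^2m)$ span.

### 3.4 Verifying the output

Even after a failure, $F$ is nonempty on Line 5 and its minimizer is deleted in that round. Every execution therefore ends within $m$ rounds. If $C=m^{O(1)}$, its work is bounded by a polynomial whose degree does not depend on $\kappa$.

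Let $(A_i',k_i')$ be the recorded pairs, and put $S_i'=\bigcup_{r\ge i}A_r'$ and $k_0'=0$. We replay the deletions on a fresh oracle and check, for each $i$, that

- $k_i'=\max\{k_{i-1}',\min_{y\in A_i'}b_{S_i'}(y)\}$;
- $b_{S_i'}(y)\le k_i'$ for all $y\in A_i'$;
- $b_{S_i'}(y)>k_i'$ for all $y\in A_{i+1}'$.

Each item is counted at most twice, so the replay takes $O(C)$ work and $O(\log m)$ span per round.

The true sequence (1) passes these checks. Conversely, suppose that they pass. For $y\in A_r'$ with $r>i$,
$$b_{S_i'}(y)\ge b_{S_{r-1}'}(y)>k_{r-1}'\ge k_i'.$$
Thus $A_i'$ is exactly the set of items of count at most $k_i'$ in $S_i'$. Being nonempty, it contains an item of minimum count, and so (1) holds.

If a check fails, we evaluate (1) directly in polynomial work. For large $\kappa$, Lemma 3.2 shows that everything done after a failure contributes $O(1)$ to the expected work. We have proved the following.

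**Theorem 3.4.** *Given an oracle of total cost $C=m^{O(1)}$, a Las Vegas algorithm computes the sequence (1) in $O(C\log^2m)$ expected work and $O(\rho\log^2m)$ span w.h.p.*

## 4 Peeling Algorithms

We begin with two elementary oracles. They suffice for the arboricity bounds, and they handle all but one family of butterflies in the faster algorithm.

### 4.1 Weighted pairs and blooms

**Weighted pairs.** Suppose that a family of two-item butterflies is given as a weighted graph on $X$, where the weight of $xy$ is the number of butterflies with items $x$ and $y$. Let $d(y)$ be the degree of $y$ in this graph.

We store membership flags for $S$ and the watch sets. Count sums the weights from $y$ to $S$. Open lists the edges $xy$ with $x\in A$ and $y\in R_j$ and takes prefix sums of their weights, so that an edge of weight $w$ represents $w$ copies of $y$. Read is a binary search.

**Blooms.** Adapting a term from [17], a **bloom** is a collection of disjoint **petals**, each consisting of one or two items, in which every pair of petals makes up a butterfly. Suppose that a family is given by blooms, with each butterfly represented by exactly one pair of petals in one bloom. Let $d(y)$ be the number of petals containing $y$.

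A petal is **live** if it is contained in $S$. For each bloom $B$ we store its number $n_B$ of live petals. For each $j$ we also store a subset tree $T_{B,j}$ of the items of $R_j$ that lie in live petals of $B$. Count sums $n_B-1$ over the live petals containing $y$. Update changes at most $d(y)$ trees for each item $y$.

$\mathrm{Delete}(A)$ finds the petals that die, of which there are at most $\sum_{x\in A}d(x)$. Suppose that $e_B$ of them lie in $B$. There are two kinds of loss within $B$.

- An item whose petal stays live loses $e_B$ butterflies.
- A surviving item $y$ whose petal dies loses $n_B-1$ butterflies, with the old value of $n_B$. We make a record $(y,n_B-1)$ and remove $y$ from any tree of $B$ that holds it.

We then subtract $e_B$ from $n_B$. The list for $\mathrm{Open}(j)$ consists of $e_B$ copies of $T_{B,j}$ for each $B$ with $e_B>0$, followed by $w$ copies of $y$ for each record $(y,w)$ of this deletion with $y\in R_j$. Open takes prefix sums of the lengths of these parts. Read uses one binary search and at most one retrieval by rank.

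**Lemma 4.1.** *A family given by weighted pairs or by blooms has an oracle with $c(y)=O((1+d(y))\log m)$.*

### 4.2 Bounds in terms of arboricity

Following [5], order all vertices by nonincreasing degree. List the wedges $x\text{–}v\text{–}y$ in which $x$ precedes both $v$ and $y$. We find them by scanning $N(v)$ for each edge $xv$ with $x$ before $v$, which examines at most $2\alpha m$ candidates. Then group them by $(x,y)$.

Any two wedges of a group form a butterfly. Every butterfly arises exactly once in this way, because $x$ must be its first vertex and $y$ the opposite one.

For edge peeling, each group is a bloom whose petals are the edge pairs of its wedges. For vertex peeling, a group with $x,y\in V$ is a bloom whose petals are its centers. A group of $r$ wedges with $x,y\in U$ is a pair of weight $\binom r2$.

In both problems the representation has size $O(\alpha m)$, so Lemma 4.1 gives an oracle of total cost $O(\alpha m\log m)$. Theorem 3.4 now applies.

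**Theorem 4.2.** *Tip and wing decomposition have Las Vegas algorithms with $O(\alpha m\log^3m)$ expected work. Their spans are $O(\rho_v\log^2m)$ and $O(\rho_e\log^2m)$ w.h.p., respectively.*

### 4.3 Per vertex with matrix multiplication

From now on $X=U$. Fix $\gamma$ with $\omega<\gamma<3$, and set
$$t=\big\lceil m^{(2\gamma-2)/(2\gamma+1)}\big\rceil,\qquad h=\lceil m/t\rceil .$$
Since $h=O(m^{3/(2\gamma+1)})$ and $\gamma>2$,
$$h\le h^{\gamma-1}=O(t^{3/2}). \tag{5}$$
Every matrix product that we compute has the following shape.

**Lemma 4.3.** *Let $1\le s\le m^{O(1)}$ and $r=\lceil\min(s,h)\rceil$. An $O(s)\times O(r)$ matrix and an $O(r)\times O(h)$ matrix, with polynomially bounded integer entries, can be multiplied in $O(st^{3/2})$ work and $O(\log m)$ span. The factors and the product have $O(st^{3/2})$ entries.*

*Proof.* Split the computation into $O(sh/r^2)$ products of $r\times r$ blocks. The work is $O(shr^{\gamma-2})=O(sh^{\gamma-1})$, and each matrix has $O(sh)$ entries. Apply (5). ∎

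Call $x\in U$ **small** if $\deg x\le\sqrt t$, and **large** if $\deg x>t$. Call $v\in V$ **heavy** if $\deg v>t$, and **light** otherwise. At most $h$ vertices are large, at most $h$ are heavy, and at most $m/\sqrt t$ vertices of $U$ are not small. We partition the butterflies into three families.

**No large vertex.** For each pair of vertices in $V$, their common neighbors that are not large form the petals of a bloom. We build the nonempty blooms by listing and sorting the pairs of neighbors of each non-large vertex of $U$. There are at most $mt$ such pairs, so Lemma 4.1 gives total cost $\tilde O(mt)$.

**Unbalanced butterflies.** These contain a small vertex, a large vertex, and at least one heavy vertex. Lemma 5.3 below gives an oracle of total cost $\tilde O(mt)$ for them.

**The remaining butterflies.** Each contains a large vertex $y$ and another vertex $x\in U$. Either $x$ is not small, or both of its vertices in $V$ are light.

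Let $\ell(x,y)$ and $g(x,y)$ count the light and heavy common neighbors of $x$ and $y$. We obtain all nonzero values of $\ell$ by listing the at most $mt$ wedges with a light center. For non-small $x$ and large $y$, we obtain $g$ by one product of adjacency matrices, with the heavy vertices as the inner index. By Lemma 4.3 with $s=m/\sqrt t$, this takes $\tilde O(mt)$ work and produces $O(mt)$ entries.

Give the unordered pair $xy$ weight $\binom{\ell(x,y)}2$ if $x$ is small, and $\binom{\ell(x,y)+g(x,y)}2$ otherwise. There are $O(mt)$ nonzero weights, so Lemma 4.1 again gives total cost $\tilde O(mt)$.

The combined oracle has total cost $\tilde O(mt)=\tilde O(m^{(4\gamma-1)/(2\gamma+1)})$. Applying Theorem 3.4 with $\gamma$ close enough to $\omega$ proves our main result. At $\omega=9/4$ the limiting exponent is $16/11<1.455$.

**Theorem 4.4.** *For every fixed $\varepsilon>0$, a Las Vegas algorithm computes all tip numbers of either side of any bipartite graph with $m$ edges in*
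$$O\big(m^{(4\omega-1)/(2\omega+1)+\varepsilon}\big)$$
*expected work and $O(\rho_v\log^2m)$ span w.h.p. In particular, $O(m^{1.455})$ expected work suffices.*

## 5 An Oracle for Unbalanced Butterflies

Order $V$ so that light vertices precede heavy ones. A **key** is a pair $(v,w)$ with $v<w$ and $w$ heavy. It is a key **of** $x\in U$ if $v,w\in N(x)$. Unbalanced butterflies correspond bijectively to triples consisting of a small vertex, a large vertex, and a key of both.

For $R\subseteq U$ and $x\in U$, let $\Lambda_R(x)$ be a list with one copy of $y\in R$ for each unbalanced butterfly whose items are $x$ and $y$. We maintain a changing set $R$, initially empty, with the following operations.

| Operation | Work |
|---|---|
| Insert or remove $y$ | $\tilde O(t\deg y)$, amortized |
| Prepare $\Lambda_R(x)$ and return its length | $\tilde O(t\deg x)$ |
| Read a position of a prepared list, returning $y$ | $\tilde O(t\deg y)$ |

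A prepared list needs to remain valid only until $R$ changes. If $x$ is neither small nor large, its list is empty. We use separate structures for the other two cases.

### 5.1 Batch updates

Both structures maintain a matrix that starts at zero and receives **unit updates**, each adding $\pm1$ to one entry. We append the updates to a log and apply the logarithmic method of Bentley and Saxe [2].

After each batch, the binary expansion of the log's length partitions the log into $O(\log m)$ **segments** of the form $(a2^i,(a+1)2^i]$. For each segment, let $D$ be the signed sum of its updates. A segment of length $\mu$ gives a matrix $D$ with at most $\mu$ nonzero entries, which we store sorted both by row and by column. The maintained matrix is the sum of these matrices, so linear queries can be answered on all segments in parallel and summed.

We preprocess a segment when it first appears in the partition, handling all new segments in parallel. An update belongs to at most one segment of each length. Hence, if preprocessing takes $\tilde O(\mu\beta)$ work for length $\mu$, the amortized work per unit update is $\tilde O(\beta)$.

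### 5.2 Queries at small vertices

Here only the large vertices of $R$ matter. Let $I_R$ have rows indexed by $V$ and columns indexed by the large vertices, with $I_R(v,y)=1$ if $y\in R\cap N(v)$ and $0$ otherwise. Let $H$ be the adjacency matrix from large vertices to heavy vertices. Then $(I_RH)(v,w)$ counts the large vertices of $R$ adjacent to both $v$ and $w$. For small $x$,
$$|\Lambda_R(x)|=\sum_{(v,w)\text{ key of }x}(I_RH)(v,w). \tag{6}$$

**Updates.** Inserting or removing a large vertex $y$ makes $\deg y>t$ unit updates to one column of $I_R$. We write them consecutively in the log. A segment $D$ of length $\mu$ therefore has at most $\min(\mu/t+2,h)$ nonzero columns.

Call a row of $D$ **dense** if it has more than $\sqrt t$ nonzero entries. There are at most $s=\mu/\sqrt t$ dense rows. If there is one, then $s>1$ and $\mu/t+2\le3s$. After discarding the zero columns, Lemma 4.3 computes all corresponding rows of $DH$ in $\tilde O(st^{3/2})=\tilde O(\mu t)$ work. We store these rows. The amortized work for $y$ is $\tilde O(t\deg y)$.

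**Preparing a list.** An entry $(DH)(v,w)$ is stored if row $v$ is dense, and otherwise it is a sum of at most $\sqrt t$ terms. A small vertex $x$ has at most $(\deg x)^2\le\sqrt t\deg x$ keys. We can thus compute all terms of (6) and their prefix sums in $\tilde O(t\deg x)$ work.

**Reading.** A binary search converts a position into a key $(v,w)$ and a rank. We test every large vertex for membership in $R\cap N(v)\cap N(w)$ and return the member $y$ of that rank. This takes $\tilde O(h)$ work, which is $\tilde O(t\deg y)$ by (5) and $\deg y>t$.

**Lemma 5.1.** *The three work bounds hold for queries at small vertices.*

### 5.3 Queries at large vertices

Now only the small vertices of $R$ matter. For each key of some small vertex, we store a fixed array of all small vertices having that key, with a subset tree for those in $R$. These arrays have total length at most $m\sqrt t$. Let $M_R(v,w)$ be the size of the subset for the key $(v,w)$, and let it be zero for all other pairs. The rows of $M_R$ are indexed by $V$ and its columns by the heavy vertices.

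Cut the heavy neighbors of each large vertex $x$ into as few **pieces** of size at most $t$ as possible. Pieces of different vertices are regarded as distinct. The vertex $x$ has at most $\lceil h/t\rceil=O(\sqrt t)$ pieces. It also has at most $2\deg(x)/t$ pieces, so there are at most $2h$ pieces overall.

Let $P$ be the incidence matrix from heavy vertices to pieces. For large $x$,
$$|\Lambda_R(x)|=\sum_{v\in N(x)}\ \sum_{\pi\text{ piece of }x}(M_RP)(v,\pi). \tag{7}$$
This sum has $O(\sqrt t\deg x)$ terms, and each term covers at most $t$ keys.

**Updates.** Inserting or removing a small vertex $y$ changes at most $\sqrt t\deg y$ subset trees and makes the same number of unit updates to $M_R$.

In a segment $D$ of length $\mu$, call a row or column **dense** if it has more than $t$ nonzero entries. Put $s=\mu/t$. The submatrix $D'$ on the dense rows and dense columns has at most $s$ rows and at most $\min(s,h)$ columns. If it is nonempty, then $s>1$, and we compute and store its product with the corresponding rows of $P$.

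By Lemma 4.3, this takes $\tilde O(st^{3/2})=\tilde O(\mu\sqrt t)$ work. The amortized work is therefore $\tilde O(\sqrt t)$ per unit update, and $\tilde O(t\deg y)$ for $y$.

**Preparing a list.** For each segment we need $(DP)(v,\pi)$ for all pairs $(v,\pi)$ in (7). The entries that contribute are the $D(v,w)$ with $v,w\in N(x)$. They fall into three disjoint classes.

1. Row $v$ is not dense. We find these entries by scanning all such rows with $v\in N(x)$.
2. Row $v$ is dense and column $w$ is not. We find these by scanning all non-dense columns with $w\in N(x)$.
3. Both are dense. Their total contribution to $(v,\pi)$ is an entry of the stored product.

The two scans examine at most $2t\deg x$ entries. Each entry found to belong to class 1 or 2 is added to the counter $(v,\pi)$, where $\pi$ is the piece of $x$ containing $w$. Class 3 needs one lookup per counter. Summing over the segments gives all terms of (7), and then their prefix sums, in $\tilde O(t\deg x)$ work.

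Individual segments may contribute negative values. Their sums are the exact counts for the current set $R$, so removed vertices occupy no positions in the list.

**Reading.** A binary search converts a position into a pair $(v,\pi)$ and a rank. We look up $M_R(v,w)$ for the at most $t$ vertices $w\in\pi$. Their prefix sums identify a key and a rank within its subset tree, which returns the vertex. This takes $\tilde O(t)$ work.

**Lemma 5.2.** *After $\tilde O(m\sqrt t)$ initialization work, the three work bounds hold for queries at large vertices.*

### 5.4 Application to peeling

We keep both structures for each of $S,R_0,\dots,R_J$, and initialize those for $S$ by inserting all of $U$. Update and Delete are batches of insertions or removals. Count returns $|\Lambda_S(y)|$.

A butterfly lost by a surviving vertex $y$ has exactly one other item, and that item lies in the deleted set $A$. The list required by $\mathrm{Open}(j)$ is therefore the concatenation of $\Lambda_{R_j}(x)$ over $x\in A$. We prepare these lists in parallel and take prefix sums of their lengths. Read first locates the appropriate list and then reads from it.

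By Lemmas 5.1 and 5.2, all operations meet the oracle work bounds with $c(y)=\tilde O(t\deg y)$. Each batch operation, including initialization, has a constant number of stages. A stage consists of parallel sorts, prefix sums, searches, tree operations, or matrix products, so it takes $O(\log m)$ span. Different watch sets use separate structures and can be processed concurrently. This supplies the last ingredient of Theorem 4.4.

**Lemma 5.3.** *The unbalanced butterflies have an oracle of total cost $\tilde O(mt)$.*

## 6 Related Work

Zou [19] and Sarıyüce and Pinar [14] introduced butterfly peeling. Wang et al. [17] grouped the wedges of Chiba and Nishizeki [5] into a bloom index for edge peeling, and Sections 4.1 and 4.2 use that representation. Shi and Shun [15] proved the parallel bounds that we improve. Lakhotia et al. [8, 9] reduce synchronization by splitting the decomposition into independent ranges, but still traverse wedges or butterflies.

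The closest result is that of Lin et al. [10], who avoid butterfly enumeration in wing decomposition by using distributed threshold tracking. Postponing exact evaluation until a constant fraction of the slack may be gone is a standard idea in that area; see Cormode, Muthukrishnan, and Yi [7]. Liu, Dong, Gu, and Sun [11] use sampled decrements and exact recounts to reduce contention in parallel $k$-core decomposition. Section 3 builds on these ideas. It additionally has to sample from implicit lists and control the cost of rounds in which a loss greatly exceeds the slack.

The exponent $(4\omega-1)/(2\omega+1)$ and the degree splitting behind it come from Yuster and Zwick [18] and Vassilevska Williams, Wang, Williams, and Yu [16]. Assadi and Shah [1] apply matrix multiplication to chunks of updates, with density measured inside each chunk, to maintain the number of 4-cycles in $O(m^{2/3-\varepsilon})$ time per edge update for some $\varepsilon>0$. Section 5 borrows that idea. In our setting the underlying graph is fixed, which permits a smaller cost per edge, and we need indexed access as well as counts. Burkhardt, Faber, and Harris [4] use matrix multiplication for the related problem of finding $k$-trusses, with a running time that grows with $k$.

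## 7 Conclusion

Exact butterfly peeling reduces to polylogarithmically many recounts and samples per item in expectation. This gives $\tilde O(\alpha m)$ expected work for both decompositions, and $O(m^{1.455})$ expected work for tip decomposition, with $O(\log^2m)$ span per round.

We do not improve the space bounds of [15], and the matrix multiplication algorithms behind the numerical exponent are not practical. We leave open whether wing decomposition admits an exponent below $3/2$. By Theorem 3.4, an edge oracle of total cost $O(m^{3/2-\varepsilon})$ would suffice.
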